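\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\wh}{\widehat}
\newcommand{\vol}{\operatorname{vol}}

\title{Learning Without Mixing: Minimax Rates for Multiclass Plug-in Classification Under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for classifying the next observation of a stationary sequence when no mixing condition is imposed. The observations may be arbitrarily dependent, the labels are drawn from H\"older class probabilities, and the marginal distribution satisfies the margin and strong density assumptions. We find the exponent for every smoothness, margin exponent, number of classes and dimension $d\ge2$. The bounds match up to constants, except in two boundary cases where they differ by a logarithm. Dependence is free when the smoothness or the margin exponent is small, and otherwise it has a polynomial cost. This cost depends on the number of classes: the exponent can drop between two and three classes, after which the leading constant can grow exponentially. One parameter-free one-vs-all plug-in classifier attains all the exponents, and it is also optimal under a converging concept drift.
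\end{abstract}

\section{Introduction}

Plug-in classifiers can learn very quickly when the noise is low. Suppose that the class probabilities are $\beta$-H\"older on $\bb R^d$, that the strong density assumption holds, and that the margin assumption \cite{tsy04} holds with exponent $\alpha$. For two classes and $n$ iid examples, Audibert and Tsybakov \cite{at07} proved that the excess risk is $O(n^{-\beta(1+\alpha)/(2\beta+d)})$. This can be faster than $n^{-1/2}$ (a fast rate) and even than $n^{-1}$ (a super-fast rate). Dinh et al.\ \cite{dinh} used the one-vs-all method to extend the result to $m$ classes and to two kinds of non-iid data. For exponentially strongly mixing data they replaced $n$ by a smaller effective sample size. For independent data from a drifting concept they kept the iid rate, provided that the concept converges quickly. In both cases their exponent is the same for every $m$.

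These results, like other learning bounds for dependent data \cite{sc09,hs14,hy19,dm24,bn26}, rely on independence or on a prescribed speed of mixing. They do not tell us whether fast rates need mixing at all, or how much dependence can cost. In this paper, we answer both questions. We allow each observation to depend in any way on all earlier observations and labels. Its label is drawn from the class probabilities at that observation, and the classifier is tested on the next example of the sequence.

Our main result, Theorem~\ref{thm:main}, gives the minimax exponent in this model. Apart from a degenerate range in which the margin is bounded below, the iid exponent survives arbitrary dependence if $\beta\le1$ or $\alpha\beta\le1$. For $m\ge3$ it survives in no other case, and the rate becomes
\[
n^{-\beta(1+\alpha)/((2+\alpha)\beta+d-\max(\alpha,1))}.
\]
Super-fast rates never occur. For $m=2$ the exponent is strictly larger than this one exactly when $1/\beta<\alpha<1$ and $1/\alpha$ is not an integer. Thus, under dependence, three classes can be polynomially harder than two. We also find the exact speed at which a drifting concept must converge (Theorem~\ref{thm:drift}). Finally, the constant in the rate is free of $m$ when $\beta\le1$, but it grows at least exponentially in $m$ when $1/\beta<\alpha<1/2$ (Theorem~\ref{thm:classes}).

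The explanation is geometric. With iid data and $\beta>1$, a local polynomial estimator locates the decision boundary by using the many examples that lie at some distance from it. A dependent sequence can keep visiting a thin layer around the boundary while avoiding these helpful examples. The rate then depends on how many balls are needed to cover the low-margin set and on how much mass this set carries. With two classes, the set is a sublevel set of one smooth function, whose orders of vanishing below $\beta$ are integers. A third class can cut the layer to any width.

Several earlier works dispense with mixing. Kulkarni and Posner \cite{kp95} studied nearest neighbor regression under arbitrary sampling for smoothness at most one. Han, Jana and Wu \cite{hjw} found the minimax Kullback--Leibler risk for predicting the next state of a finite Markov chain, with a logarithmic gap between two and three states. The closest upper bound that we know is due to Sekhari et al.\ \cite{sekhari}, who reduce multiclass prediction with arbitrary observations to online regression. With the best possible regression regret $n^{d/(2\beta+d)}$, their bound gives the exponent $\frac{2\beta}{2\beta+d}\cdot\frac{1+\alpha}{2+\alpha}$, which is smaller than ours for every $\alpha>0$. The difficulty of using smoothness $\beta>1$ on an irregularly sampled region also arises for contextual bandits, where Hu, Kallus and Mao \cite{hkm} handle it by assuming regular decision regions.

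\section{Preliminaries}

\subsection{Settings}

The data are $(X_i,Y_i)_{i\ge1}$, with $X_i\in[0,1]^d$ and $Y_i\in\{1,\dots,m\}$. Throughout, $d\ge2$, $m\ge2$ and $\alpha,\beta>0$. A \emph{concept} is a map $\eta=(\eta_1,\dots,\eta_m)$ from $\bb R^d$ to the probability vectors. Its Bayes classifier is $f^*(x)\triangleq\arg\max_j\eta_j(x)$, and we write $\eta_f(x)$ for $\eta_{f(x)}(x)$. We assume that the $i$th label is drawn from a concept $\eta^i$:
\begin{equation}\label{eq:label}
\mb P(Y_i=j\mid X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i)=\eta^i_j(X_i).
\end{equation}
Unless drift is mentioned, $\eta^i=\eta$ for all $i$. The excess risk of a possibly randomized classifier $f_n$, trained on the first $n$ examples, is
\begin{align*}
\mc E(f_n)&\triangleq\mb P(f_n(X_{n+1})\ne Y_{n+1})-\mb P(f^*(X_{n+1})\ne Y_{n+1})\\
&=\mb E\left[\eta_{f^*}(X_{n+1})-\eta_{f_n}(X_{n+1})\right],
\end{align*}
where the second line follows from \eqref{eq:label}. For iid data this is the usual excess risk.

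We take the smoothness and density assumptions from \cite{at07,dinh}. Let $k_\beta$ be the largest integer strictly below $\beta$. Each $\eta_j$ is $k_\beta$ times continuously differentiable, and its Taylor polynomial of degree $k_\beta$ at any $x$ has error at most $L\|x-y\|^\beta$ at any $y$. The marginal $\mb P_X$ has a compact support $A\subseteq[0,1]^d$ and a density with values in $[\mu_{\min},\mu_{\max}]$ on $A$. Moreover, $\vol(A\cap B(x,r))\ge c_0\vol(B(x,r))$ for $x\in A$ and $r\le r_0$, where $B(x,r)$ is the open Euclidean ball and $r_0\le1$.

\subsection{Margin Assumption and Minimax Risk}

Let $G(x)\triangleq\eta_{(1)}(x)-\eta_{(2)}(x)$ be the gap between the two largest class probabilities. As in \cite{dinh}, we assume that
\begin{equation}\label{eq:margin}
\mb P_X(G\le t)\le C_0t^\alpha\qquad\text{for all }t>0.
\end{equation}
Let $\mc P_m$ be the class of pairs $(\mb P_X,\eta)$ that satisfy the smoothness, density and margin assumptions. The minimax risk is
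\[
\mc R_n(m)\triangleq\inf_{f_n}\sup\mc E(f_n),
\]
where the supremum is over all stationary sequences satisfying \eqref{eq:label} with $(\mb P_X,\eta)\in\mc P_m$. It is nondecreasing in $m$, since classes of probability zero do not change $G$.

The constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\alpha,\beta,d$ and the constants in the assumptions, but never on $m$ or $n$. For the lower bounds we assume that $C_0,\mu_{\max}$ are large enough and $c_0,\mu_{\min}$ small enough in terms of $\alpha,\beta,d,L$. We write $\beta_1\triangleq\min(\beta,1)$, and we often use that $\mb P_X(B(x,r))\gtrsim r^d$ for $x\in A$ and $r\lesssim1$.

\section{The One-vs-All Plug-in Classifier}\label{sec:clf}

Our classifier is $\wh f_n(x)\triangleq\arg\max_j\wh\eta_{n,j}(x)$, where $\wh\eta_{n,j}$ is trained on the binary labels $\mb 1_{\{Y_i=j\}}$. Since the design may be degenerate, we do not use local polynomial regression. Instead we apply defensive forecasting \cite{vts} to experts that are active only on part of the space \cite{fssw}, with the update of \cite{cms}. The experts are coded scale by scale, as in \cite{kt} and in the chaining trees of \cite{gg15,lgw}.

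An \emph{expert} $e$ consists of the following data:
\begin{itemize}
\item integers $u,q,s\ge1$ and $v,k\ge0$, which define an accuracy $t_e=2^{-u}$ and a starting time $\tau_e=2^v$;
\item a nonempty set $T$ of dyadic subcubes of $[0,1]^d$ of depth at most $q$, closed under taking parents;
\item for each $Q\in T$, a polynomial $z_Q$ of degree at most $k$ with integer coefficients.
\end{itemize}
The cubes of each depth are taken to partition $[0,1]^d$. Let $i_Q$ be the depth and $x_Q$ the center of $Q$. The region $S_e$ of the expert is the union of its cubes of depth $q$, and its prediction is
\[
g_e(x)\triangleq\sum_{Q\in T:\,x\in Q}2^{-i_Qs/q}\,z_Q\big(2^{i_Q}(x-x_Q)\big).
\]
Write the five integers in unary, describe $T$ with $2^d$ bits per cube, and write each coefficient in unary with a sign bit. This is a prefix code. Hence the weights $\pi_e\triangleq2^{-\text{length}(e)}$ have sum at most $1$.

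Let $\psi$ be an odd, continuous, nondecreasing function with $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$. At time $i$, the stake of $e$ against a forecast $p$ at the point $x$ is
\[
\theta_e(i,x,p)\triangleq\frac{t_e}2\,\psi\Big(\frac{g_e(x)-p}{t_e}\Big)\mb 1_{\{x\in S_e,\ i\ge\tau_e\}}.
\]
For each class $j$, start from the wealths $W_0(e)=\pi_e$. For $i\ge1$, put
\begin{align*}
\wh\eta_{i-1,j}(x)&\triangleq\sup\Big(\{0\}\cup\Big\{p\in[0,1]:\sum_eW_{i-1}(e)\,\theta_e(i,x,p)>0\Big\}\Big),\\
W_i(e)&\triangleq W_{i-1}(e)\big(1+\theta_e(i,X_i,p_i)(\mb 1_{\{Y_i=j\}}-p_i)\big),
\end{align*}
where $p_i=\wh\eta_{i-1,j}(X_i)$. The construction uses none of $\alpha$, $\beta$, $L$, or the other constants in the assumptions.

The loss at time $i$ is $\xi_i\triangleq\eta_{f^*}(X_i)-\eta_{\wh f_{i-1}}(X_i)$. For stationary data we average over the window length, as in \cite{hjw}. Draw $I$ uniformly from $\{1,\dots,n\}$, and let $\widetilde f_n$ be the above classifier trained on the last $I-1$ of the $n$ examples. By stationarity,
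\begin{equation}\label{eq:window}
\mc E(\widetilde f_n)=\frac1n\sum_{i=1}^n\mb E\xi_i.
\end{equation}

\section{Fast Learning From Stationary Data}

We begin with the lemmas needed for the minimax rate. Their proofs are in Section~\ref{sec:proofs}. Let $N(E,r)$ be the largest size of an $r$-separated subset of $E$, and let
\[
H(E,t)\triangleq\sum_{i\ge0:\ 2^{-i}\ge t^{1/\beta}}N(E,2^{-i}).
\]
The first lemma bounds the number of estimation errors on any set by the complexity of that set alone. It holds for every sequence of observations.

\begin{lemma}\label{lem:errors}
Let $E\subseteq[0,1]^d$ be a Borel set, and let $t=2^{-u}$ and $\tau=2^v$ with integers $u\ge1$, $v\ge0$. If $\|\eta^i_j-\eta_j\|_\infty\le t/2$ for all $i\ge\tau$, then
\[
\mb E\,\#\{i\ge\tau:X_i\in E,\ |\wh\eta_{i-1,j}(X_i)-\eta_j(X_i)|>4t\}\lesssim\frac{H(E,t)+\log\tau}{t^2}.
\]
\end{lemma}

We apply it to subsets of the low-margin sets $A_t\triangleq\{x\in A:G(x)\le16t\}$. Sums over $t$ run over $t=2^{-u}$, $u\ge4$.

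\begin{lemma}\label{lem:risk}
Suppose that the law of each $X_i$ is at most $C_1\mb P_X$. Then
\[
\sum_{i=1}^n\mb E\xi_i\lesssim\sum_tU_t,\qquad
U_t\triangleq\inf_{E\subseteq A_t}\Big\{\frac{mH(E,t)}t+nt\,\mb P_X(A_t\setminus E)\Big\}.
\]
Under a drift with $\max_j\|\eta^i_j-\eta_j\|_\infty\le C_2i^{-\gamma}$, $\gamma>0$, the same bound holds with $\sum_{i\le n}i^{-\gamma(1+\alpha)}$ added on the right.
\end{lemma}

The next lemma is the main geometric step. The difficulty is that \eqref{eq:margin} constrains a pair of classes only where that pair is on top.

\begin{lemma}\label{lem:cover}
For dyadic $r\in[t^{1/\beta},1]$ we have $N(A_t,r)\lesssim r^{\alpha\beta_1-d}$. If $\beta>1$, we also have
\[
N(A_t,r)\le(Cm)^m\,r^{1-d}\sum_{\text{dyadic }\ell\in[r,1]}\ell^{\alpha\beta-1}.
\]
\end{lemma}

For two classes, the part of $A_t$ that is expensive to cover has small mass.

\begin{lemma}\label{lem:binary}
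Let $m=2$ and $1/\beta<\alpha<1$, with $1/\alpha$ not an integer. Put $k=\lfloor1/\alpha\rfloor$ and $b=\min(k+1,\beta)$. For each $\lambda\in[t^{1/\beta},1]$ there is $E\subseteq A_t$ with
\[
H(E,t)\lesssim\lambda^{\alpha b-1}t^{-(d-1)/\beta}
\quad\text{and}\quad
\mb P_X(A_t\setminus E)\lesssim\lambda^{\alpha b-b/k}t^{1/k}.
\]
\end{lemma}

All our exponents are values of the function
\[
\rho(a,\kappa)\triangleq\frac{\beta(1+a)}{(2+a)\beta+d-\kappa}.
\]
Note that $\rho(\alpha,\alpha\beta)=\beta(1+\alpha)/(2\beta+d)$ is the iid exponent of \cite{at07,dinh}.

\begin{lemma}\label{lem:lower}
The following bounds hold for all large $n$, even if the supremum is restricted to exponentially strongly mixing Markov chains (with no common bound on the mixing constants).
\begin{itemize}
\item[(a)] Let $a\ge\alpha$ and $1\le ap\le d$, where $p$ is an integer or $p\ge\beta$. Then $\mc R_n(2)\gtrsim n^{-\rho(a,\,a\min(p,\beta))}$.
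\item[(b)] If $1/\beta<\alpha<1$, then $\mc R_n(3)\gtrsim n^{-\rho(\alpha,1)}$.
\item[(c)] For all $\alpha,\beta$, we have $\mc R_n(2)\gtrsim1/n$.
\end{itemize}
\end{lemma}

We can now define the minimax exponent $\rho^*$. If $\alpha\beta_1>d$, let $\rho^*\triangleq1$. If $\alpha\beta_1\le d$, let
\begin{equation}\label{eq:rate}
\rho^*\triangleq
\begin{cases}
\rho(\alpha,\alpha\beta)&\text{if }\beta\le1\text{ or }\alpha\beta\le1,\\
\rho(\alpha,\alpha)&\text{if }\beta>1\text{ and }\alpha\ge1,\\
\rho(\alpha,1)&\text{if }1/\beta<\alpha<1\text{ and }m\ge3,\\
\min\{\rho(1/k,1),\,\rho(\alpha,\alpha b)\}&\text{if }1/\beta<\alpha<1\text{ and }m=2,
\end{cases}
\end{equation}
where $k=\lfloor1/\alpha\rfloor$ and $b=\min(k+1,\beta)$. There are two \emph{boundary cases}: the case $\beta>1$, $\alpha\beta=1$, and the case in which the last line applies and its two terms are equal.

\begin{theorem}\label{thm:main}
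For all $\alpha,\beta>0$, $d\ge2$, $m\ge2$ and all large $n$,
\[
c\,n^{-\rho^*}\le\mc R_n(m)\le(Cm)^m\,n^{-\rho^*},
\]
with an extra factor $\log n$ on the right in the boundary cases. The upper bound holds for $\widetilde f_n$, except that this classifier may also lose a factor $\log n$ when $\alpha\beta_1=d$.
\end{theorem}

\begin{proof}
For the lower bound in the first line of \eqref{eq:rate}, use Lemma~\ref{lem:lower}(a) with $(a,p)=(\alpha,\max(\beta,1/\alpha))$. For the second line use $(\alpha,1)$, and for the fourth use both $(1/k,k)$ and $(\alpha,b)$. The last pair is admissible because $1<\alpha b\le1+\alpha<d$. Parts (b) and (c) give the other cases.

For the upper bound, by \eqref{eq:window} and Lemma~\ref{lem:risk} it suffices to bound $\sum_tU_t$. If $\alpha\beta_1>d$, Lemma~\ref{lem:cover} shows that $A_t$ is empty for $t\le c$, so $\sum_tU_t\lesssim m$. Otherwise let $\kappa$ be $\alpha\beta$, $\alpha$, $1$, $1$ in the four lines of \eqref{eq:rate}. Lemma~\ref{lem:cover} gives
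\begin{equation}\label{eq:H}
H(A_t,t)\le(Cm)^mt^{-(d-\kappa)/\beta},
\end{equation}
with an extra factor $\log(1/t)$ in the first boundary case and when $\kappa=d$, that is, when $\alpha\beta_1=d$. Take $E=A_t$ for $t\ge t_n\triangleq n^{-\rho(\alpha,\kappa)/(1+\alpha)}$, and $E=\emptyset$ for smaller $t$. Since
\[
\sum_{t\ge t_n}t^{-1-(d-\kappa)/\beta}+\sum_{t<t_n}nt^{1+\alpha}\lesssim n^{1-\rho(\alpha,\kappa)},
\]
this settles the first three lines, and the fourth when $\alpha=1/k$. For $\alpha\beta_1=d$, Theorem~\ref{thm:classes}(a) below removes the logarithm from the bound on $\mc R_n(m)$.

It remains to treat the setting of Lemma~\ref{lem:binary}. Write $\rho_1=\rho(1/k,1)$ and $\rho_2=\rho(\alpha,\alpha b)$, and let $t_1=n^{-\rho_1/(1+1/k)}$ and $t_2=n^{-\rho_2/(1+\alpha)}$. Then $t_1/t_2$ is a positive power of $n$. By \eqref{eq:H}, the terms with $t>t_1$ sum to $O(n^{1-\rho_1})$. With $E=\emptyset$, the terms with $t<t_2$ sum to $O(n^{1-\rho_2})$. For $t=t_1^{1-\zeta}t_2^\zeta$ with $\zeta\in[0,1]$, apply Lemma~\ref{lem:binary} with $\lambda=t_2^{\zeta/\beta}$:
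\[
U_t\lesssim\lambda^{\alpha b-1}t^{-1-(d-1)/\beta}+n\lambda^{\alpha b-b/k}t^{1+1/k}.
\]
The logarithm of each term is affine in $\zeta$. Both terms equal $n^{1-\rho_1}$ at $\zeta=0$, and both are at most $n^{1-\rho_2}$ at $\zeta=1$, because $b\le\beta$. Hence $U_t\lesssim n^{1-(1-\zeta)\rho_1-\zeta\rho_2}$. The values of $\zeta$ form a progression with step of order $1/\log n$. The sum is therefore $O(n^{1-\rho^*})$ if $\rho_1\ne\rho_2$, and $O(n^{1-\rho^*}\log n)$ otherwise. \qed
\end{proof}

For example, take $d=2$, $\beta=4$ and $\alpha=3/4$. The iid bound has exponent $7/10$. Without mixing, the best possible exponent is $14/23$ for two classes and $7/12$ for three or more.

\section{Fast Learning From a Drifting Concept}

We now allow dependence and drift together, and we drop stationarity. Fix $C_1\ge1$ and $C_2,\gamma>0$. Consider all sequences satisfying \eqref{eq:label} for which there is a pair $(\mb P_X,\eta)\in\mc P_m$ with
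\[
\mb P(X_i\in\cdot)\le C_1\mb P_X
\quad\text{and}\quad
\max_j\|\eta^i_j-\eta_j\|_\infty\le C_2i^{-\gamma}
\qquad\text{for all }i.
\]
As in \cite{dinh}, the target is the limit concept $\eta$. Let $\overline{\mc R}_n(m)$ be the minimax value, over these sequences, of the average risk $\frac1n\sum_{i\le n}\mb E[\eta_{f^*}(X_i)-\eta_{f_{i-1}}(X_i)]$.

\begin{theorem}\label{thm:drift}
Let $\alpha\beta_1<d$, and exclude the boundary cases. For all large $n$,
\[
c\,n^{-\min\{\rho^*,\gamma(1+\alpha)\}}\le\overline{\mc R}_n(m)\le(Cm)^m\,n^{-\min\{\rho^*,\gamma(1+\alpha)\}}.
\]
The upper bound holds for the classifiers $\wh f_i$ of Section~\ref{sec:clf}.
\end{theorem}

The upper bound follows from Lemma~\ref{lem:risk}, the above estimate of $\sum_tU_t$, and $\rho^*<1$. The lower bound is proved in Section~\ref{sec:lower}. Drift is therefore harmless exactly when $\gamma\ge\rho^*/(1+\alpha)$. In the first line of \eqref{eq:rate} this reads $\gamma\ge\beta/(2\beta+d)$. For comparison, \cite{dinh} requires $\gamma\ge(\beta+d)/(2\beta+d)$, for iid observations and the risk at the final time.

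\section{Dependence on the Number of Classes}

The exponent $\rho^*$ is the same for all $m\ge3$, but our constant grows rapidly with $m$. The next theorem shows that this growth can be avoided for low smoothness and cannot be avoided in general. Its proof is in Section~\ref{sec:classes}.

\begin{theorem}\label{thm:classes}
(a) If $\beta\le1$ or $\alpha\ge d$, then $\mc R_n(m)\le Cn^{-\rho^*}$ for all $m$.

(b) If $1/\beta<\alpha<1/2$, then for every $m\ge3$,
\[
\liminf_{n\to\infty}n^{\rho^*}\mc R_n(m)\ge c\,(2^m/m)^{\rho^*}.
\]
Moreover, there is $\delta>0$ such that $\mc R_n(m)\ge c\,(m/n)^{\rho^*}$ for $3\le m\le n^\delta$.
\end{theorem}

In the range of part (b), the exponent thus drops again if the number of classes is unrestricted.

\section{Remarks}

Our model differs from the mixing model of \cite{dinh} in two ways, and both are necessary once mixing is dropped. First, the test point is the next observation. With an independent test point no classifier is uniformly consistent, since a stationary sequence may stay forever in one of two separated cubes.

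Second, we assume \eqref{eq:label}, as the drift model of \cite{dinh} does. Without it there are no fast rates. To see this, let the observations be iid and fix an unknown class $j\in\{1,2\}$. With probability $1/2$, let all labels be $j$. Otherwise, let them be iid and equal to $j$ with probability $1/2+1/(4\sqrt n)$. The marginal concept is constant and has $G\ge1/2$. No classifier beats $f^*$ in the first event, and in the second the two values of $j$ cannot be told apart. The excess risk is therefore at least of order $n^{-1/2}$.

We leave open the logarithms in the two boundary cases and the exact exponent for unrestricted $m$. The classifier of Section~\ref{sec:clf} uses infinitely many experts, and we make no claim about its computational cost. Our lower bounds use the freedom that the strong density assumption gives in the shape of the support, so they do not determine the rates for a fixed support.

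\section{Technical Proofs}\label{sec:proofs}

We use two standard consequences of the equivalence of norms on polynomials. The Taylor polynomial of $\eta_j$ at $x$ is bounded on $B(x,1)$, so the derivatives of $\eta_j$ up to order $k_\beta$ are bounded. The Taylor polynomials at $x$ and $y$ differ by $O(\|x-y\|^\beta)$ on $B(x,\|x-y\|)$, so the derivatives of order $k_\beta$ are $(\beta-k_\beta)$-H\"older. In particular, all $\eta_j$ and $G$ are $\beta_1$-H\"older with a constant independent of $m$.

\subsection{Proof of Lemma \ref{lem:errors}}

The function $F(p)=\sum_eW_{i-1}(e)\theta_e(i,X_i,p)$ is continuous and nonincreasing. By the definition of $p_i$, if $F(p_i)>0$ then $p_i=1$, and if $F(p_i)<0$ then $p_i=0$. Hence $F(p_i)(\mb 1_{\{Y_i=j\}}-p_i)\le0$. The total wealth never increases, and so $W_i(e)\le1$ for all $i$ and $e$.

Suppose that $e$ has $t_e=t$, $\tau_e=\tau$, $S_e\supseteq E$, and $|g_e-\eta_j|\le t/2$ on $S_e$. Let $\theta=\theta_e(i,X_i,p_i)$. If $\theta\ne0$, then $|g_e(X_i)-p_i|>2t$, so $\eta^i_j(X_i)-p_i$ has the sign of $\theta$ and absolute value at least $t$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. By \eqref{eq:label}, given the past and $X_i$, the expected increment of $\log W_i(e)$ is at least
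\[
\theta\,(\eta^i_j(X_i)-p_i)-\theta^2\ge|\theta|\,t/2\ge0.
\]
At every time counted in the lemma, $|\theta|=t/2$. The expected count is thus at most $4\log(1/\pi_e)/t^2$.

It remains to find such an expert with a short code, for nonempty $E$. Take $k=k_\beta$, $s=u+s_0$ with a constant $s_0$, and $q=\lceil s/\beta\rceil$. Let $T$ consist of the dyadic cubes of depth at most $q$ that meet $E$. Then $|T|$, $u$, $s$ and $q$ are all $O(H(E,t))$.

Put $\epsilon_i=2^{-is/q}$, so that $\epsilon_i\ge2^{-i\beta}$ and $\epsilon_{i-1}\le2^\beta\epsilon_i$. For $Q$ of depth $i$, let $P_Q$ be the Taylor polynomial of $\eta_j$ at $x_Q$, and let $\|P\|_Q$ be the largest absolute coefficient of $P(x_Q+2^{-i}\,\cdot)$. We choose the $z_Q$ from the root down so that the partial sum $g_Q$ of $g_e$ over $Q$ and its ancestors satisfies $\|P_Q-g_Q\|_Q\le\epsilon_i$. At the root we round the bounded coefficients of $P_Q$. If $Q'$ is the parent of $Q$, then
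\[
\|P_Q-g_{Q'}\|_Q\le\|P_Q-P_{Q'}\|_Q+C\|P_{Q'}-g_{Q'}\|_{Q'}\lesssim2^{-i\beta}+\epsilon_{i-1}\lesssim\epsilon_i.
\]
Rounding these coefficients to multiples of $\epsilon_i$ gives a suitable $z_Q$ with bounded coefficients. On $S_e$ we obtain $|g_e-\eta_j|\le C2^{-s}$ with $C$ independent of $s_0$. This is at most $t/2$ for $s_0$ large. The code length is $O(H(E,t)+v)$, as required.

\subsection{Proof of Lemma \ref{lem:risk}}

Suppose that $8t<\xi_i\le16t$. Then $G(X_i)\le\xi_i$, so $X_i\in A_t$ almost surely. Also, $\xi_i$ is at most the sum of the estimation errors for the classes $f^*(X_i)$ and $\wh f_{i-1}(X_i)$, so one of these errors exceeds $4t$. Fix $E\subseteq A_t$. By Lemma~\ref{lem:errors} with $\tau=1$, the expected number of such $i$ with $X_i\in E$ is $O(mH(E,t)/t^2)$. The expected number of the other such $i\le n$ is at most $C_1n\mb P_X(A_t\setminus E)$. Multiplying by $16t$ and summing over $t$ proves the first claim.

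Under drift, use the least $\tau=2^v$ with $C_2\tau^{-\gamma}\le t/2$. For nonempty $E$ we have $\log\tau\lesssim\log(1/t)\lesssim H(E,t)$, so the times $i\ge\tau$ are handled as before. The inequality $i<\tau$ implies $t\lesssim i^{-\gamma}$. By \eqref{eq:margin}, these values of $t$ contribute $O(i^{-\gamma(1+\alpha)})$ to $\mb E\xi_i$.

\subsection{Proof of Lemma \ref{lem:cover}}

Take an $r$-separated subset of $A_t$. The balls of radius $r/2$ around its points are disjoint, have mass $\gtrsim r^d$, and lie in $\{G\le Cr^{\beta_1}\}$. The first bound follows from \eqref{eq:margin}.

For the second bound we need a local estimate. Let $1<b\le\beta$, let $k$ be the largest integer strictly below $b$, and let $g=\eta_j-\eta_{j'}$. The derivatives of $g$ up to order $k$ are bounded, and those of order $k$ are $(b-k)$-H\"older. Following an idea of Fefferman and Phong \cite{fp78}, define the local scale
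\[
\ell_g(x)\triangleq\max_{0\le i\le k}\ \max_{\|v\|=1}|\partial_v^ig(x)|^{1/(b-i)}.
\]
Then $\ell_g\lesssim1$, and Taylor's formula gives
\begin{equation}\label{eq:flat}
|g(y)|\lesssim(\ell_g(x)+\|x-y\|)^b.
\end{equation}
Bounds on the area of the zero set of a function with a nonvanishing derivative are due to Yomdin \cite{yomdin} and B\"ar \cite{bar}. We need a version for approximate zeros and balls of unequal radii.

\begin{lemma}\label{lem:pack}
There is $c_1>0$ such that the following hold whenever $\ell=\ell_g(z)>0$.
\begin{itemize}
\item[(a)] If the balls $B(y_\nu,r_\nu)$ are disjoint, $y_\nu\in B(z,c_1\ell)$, $r_\nu\le\ell$ and $|g(y_\nu)|\le Mr_\nu^b$, then $\sum_\nu r_\nu^{d-1}\le C_M\ell^{d-1}$.
\item[(b)] For $t>0$, $\vol\{y\in B(z,c_1\ell):|g(y)|\le t\}\lesssim\ell^d(t/\ell^b)^{1/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace $g$ by $\ell^{-b}g(z+\ell\,\cdot)$, so that $z=0$ and $\ell=1$. The H\"older constant is unchanged, and the derivatives up to order $k$ are bounded on $B(0,1)$. After a rotation, $|\partial_{e_1}^{k_0}g(0)|=1$ for some $k_0\le k$. Hence there is a constant $c_1<1/2$ with
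\begin{equation}\label{eq:deriv}
|\partial_v^{k_0}g|\ge1/2\ \text{ on }B(0,2c_1)\ \text{ for all }v\in V,
\end{equation}
where $V$ is the set of unit vectors within $c_1$ of $e_1$.

Part (b) is trivial if $t\ge1/2$ or $k_0=0$. Otherwise, apply the sublevel estimate of \cite{ccw} on lines parallel to $e_1$: if $|\varphi^{(k_0)}|\ge1/2$ on an interval, then $\{|\varphi|\le t\}$ has length $O(t^{1/k_0})$. Since $t^{1/k_0}\le t^{1/k}$, this proves (b).

For (a), fix a small $\delta\le c_1$ depending on $M$. There are $O(\delta^{-d})$ balls with radius above $\delta$, and if $k_0=0$ there are no others. So let $k_0\ge1$, and consider a ball $B(y,r)$ of the family with $r\le\delta$. Put $\varphi=g(y+r\,\cdot)$, and let $P$ be its Taylor polynomial of degree $k_0$ at $0$ with the constant term removed. In the $C^{k_0}$ norm on the unit ball, \eqref{eq:deriv} gives $\|P\|\ge r^{k_0}/2$, and therefore
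\begin{equation}\label{eq:approx}
\|\varphi-P\|\le Mr^b+Cr^{\min(k_0+1,b)}\le C_M\delta^{b-k}\|P\|.
\end{equation}

Let $P_0$ be any polynomial of degree at most $k_0$ with $P_0(0)=0$ and $\|P_0\|=1$. For some $v\in V$, the polynomial $s\mapsto P_0(sv)$ is nonzero. It vanishes at $0$ to some order $i+1\le k_0$, so $\partial_v^iP_0$ has opposite signs at $\pm s'v$ for some $s'\in(0,1/2)$. These signs persist if we perturb $P_0$ slightly in $C^{k_0}$ and translate both points slightly. The set of such $P_0$ is compact. Thus finitely many directions $v$ and one perturbation size $\epsilon\in(0,1/2)$ serve for all $P_0$.

By \eqref{eq:approx}, this applies to $\varphi/\|P\|$ if $\delta$ is small. Each small ball $B(y,r)$ therefore has a direction $v$, from a fixed finite set, with the following property. Every line in direction $v$ that meets $B(y,\epsilon r)$ contains a point of $B(y,r)$ where one of $g,\partial_vg,\dots,\partial_v^{k_0-1}g$ vanishes. By \eqref{eq:deriv} and Rolle's theorem, a line has at most $k_0^2$ such points in $B(0,2c_1)$. The balls are disjoint, so the projections onto $v^\perp$ of the balls $B(y,\epsilon r)$ with direction $v$ cover each point at most $k_0^2$ times. These projections lie in a unit ball of $v^\perp$, and (a) follows. \qed
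\end{proof}

We return to Lemma~\ref{lem:cover} and take $b=\beta$. Let $\Phi$ be the sum over $\ell$ in the statement. For a ball $B=B(x,s)$, define its set of \emph{contenders}
\[
J(B)\triangleq\{j:\eta_j(y)\ge\eta_{(1)}(y)-16s^\beta\text{ for some }y\in B\}.
\]
This set can only grow with $s$. A \emph{packing} is a family of balls with centers in $A$ and radii in $[r,1]$ whose doubles are disjoint. It is necessarily finite. Its \emph{weight} is the sum of the $(d-1)$th powers of the radii. For a set $J$ of at least two classes, let $T_J$ be the supremum of the weights of packings in which every ball has $J(B)\supseteq J$. We claim that
\begin{equation}\label{eq:rec}
T_J\lesssim\Theta_J\triangleq\Phi+\sum_{j\notin J}T_{J\cup\{j\}}.
\end{equation}

Put $R(x)=c_2\max_{j,j'\in J}\ell_{\eta_j-\eta_{j'}}(x)$, where the constant $c_2\le c_1/5$ is chosen so that $R\le1$. Call a ball $B=B(x,s)$ with $J(B)=J$ \emph{flat} if $R(x)\le s$, and \emph{steep} otherwise.

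At each point of a flat ball, the top class belongs to $J$, and $J$ contains another class. By \eqref{eq:flat}, $G\lesssim s^\beta$ on the whole ball. By \eqref{eq:margin}, a packing has $O(\ell^{\alpha\beta-d})$ flat balls with radius in $(\ell/2,\ell]$, so its flat balls have weight $O(\Phi)$. Its balls with $J(B)\supsetneq J$ have weight at most $\sum_{j\notin J}T_{J\cup\{j\}}$. Thus, in any packing counted by $T_J$, the balls that are not steep have weight $O(\Theta_J)$.

Now go through the centers of the steep balls in order of decreasing $R$. Select a center $z$ if $B(z,2R(z))$ is disjoint from the corresponding balls already selected. Every steep center $x$ can then be assigned to a selected $z$ with $R(x)\le R(z)$ and $\|x-z\|<4R(z)$. The balls $B(z,R(z))$ form a packing. Each is an enlargement of a steep ball, so its contenders include $J$. None of them is steep, and hence $\sum_zR(z)^{d-1}\lesssim\Theta_J$.

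Fix $z$, and let $g=\eta_j-\eta_{j'}$ attain the maximum in $R(z)$. Let $B(x,s)$ be a steep ball assigned to $z$. Since $j$ and $j'$ are both contenders, $g\ge-16s^\beta$ somewhere in this ball and $g\le16s^\beta$ somewhere in it. By continuity it contains a point $y$ with $|g(y)|\le16s^\beta$. The balls $B(y,s)\subseteq B(x,2s)$ are disjoint, and $\|y-z\|<5R(z)\le c_1\ell_g(z)$. By Lemma~\ref{lem:pack}(a), the steep balls assigned to $z$ have weight $O(R(z)^{d-1})$. This proves \eqref{eq:rec}.

Downward induction on $|J|$ gives $T_J\le(Cm)^m\Phi$. Finally, any $r$-separated subset of $A_t$ contains a $4r$-separated subset of proportional size. The balls of radius $r$ around the latter form a packing, and each has at least two contenders. Thus $N(A_t,r)r^{d-1}\lesssim\sum_{|J|=2}T_J$, which proves the lemma after enlarging $C$.

\subsection{Proof of Lemma \ref{lem:binary}}

Here $1\le k<b\le k+1$, $1<\alpha b<d$ and $\alpha<1/k$. Use the scale $\ell_g$ of $g=\eta_1-\eta_2$ with this $b$, and let $E=\{x\in A_t:\ell_g(x)\le\lambda\}$. Since $G=|g|$, the volume argument at the start of the previous proof, with \eqref{eq:flat}, gives
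\[
N(\{x\in A:\ell_g(x)\le2\ell\},\,c_1\ell/2)\lesssim\ell^{\alpha b-d}\qquad\text{for }\ell\lesssim1.
\]
So the shell $Z_\ell=\{x\in A:\ell<\ell_g(x)\le2\ell\}$ is covered by $O(\ell^{\alpha b-d})$ balls $B(z,c_1\ell)$ with $z\in Z_\ell$.

Let $r\in[t^{1/\beta},1]$. On $A_t$ we have $|g|\le16r^b$. For $\ell\ge r$, Lemma~\ref{lem:pack}(a) therefore gives $N(A_t\cap Z_\ell,r)\lesssim\ell^{\alpha b-d}(\ell/r)^{d-1}$. Sum over $\ell=2^ir\le\lambda$ and add the part where $\ell_g\le r$. This yields
\[
N(E,r)\lesssim\lambda^{\alpha b-1}r^{1-d}+r^{\alpha b-d}.
\]
Summing over dyadic $r$ and using $\lambda\ge t^{1/\beta}$ proves the first bound. By Lemma~\ref{lem:pack}(b), $\mb P_X(A_t\cap Z_\ell)\lesssim\ell^{\alpha b-b/k}t^{1/k}$. Summing over $\ell=2^i\lambda$, $i\ge0$, proves the second.

\subsection{Proof of Lemma \ref{lem:lower} and of the Lower Bound in Theorem \ref{thm:drift}}\label{sec:lower}

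\paragraph{Concepts.}
We specify a concept by scores $u_1,\dots,u_m$ with $u_j\ge-1/(4m)$ and $\sum_j|u_j|\le1/4$, setting $\eta_j=u_j+(1-\sum_lu_l)/m$. Then $\eta_j\ge1/(2m)$. Scores carry a small constant factor $\varepsilon$, which ensures these inequalities and the H\"older condition.

Suppose that we have $N$ cubes of side $h\asymp t^{1/\beta}$ whose doubles have disjoint interiors. Let $\phi_\nu$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ on the $\nu$th cube and supported in its double. For $\sigma\in\{-1,1\}^N$, the function $\Delta_\sigma\triangleq t\sum_\nu\sigma_\nu\phi_\nu$ has a bounded $\beta$-H\"older constant. We will obtain such cubes by taking dyadic cubes from one parity class, that is, with integer coordinates fixed modulo $2$.

\paragraph{A testing bound.}
Let $(\mb P_X,\eta^\sigma)\in\mc P_m$ for all $\sigma$, and let $O,E_1,\dots,E_N$ be disjoint sets with the following properties.
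\begin{itemize}
\item $\mb P_X(O)\gtrsim1$, and $\eta^\sigma$ does not depend on $\sigma$ on $O$.
\item $\mb P_X(E_\nu)=\omega/N$. On $E_\nu$ we have $G\gtrsim t$, and $\eta^\sigma$ depends only on $\sigma_\nu$. Flipping $\sigma_\nu$ changes the Bayes class there, by moving a probability $O(t)$ between classes $1$ and $2$, each of which has probability at least $1/(2m)$.
\end{itemize}
We claim that
\begin{equation}\label{eq:assouad}
mn\omega t^2\lesssim N\quad\text{implies}\quad\mc R_n(m)\gtrsim\omega t.
\end{equation}
Let $D=O\cup\bigcup_\nu E_\nu$ and $X_1\sim\mb P_X$. At each step, with probability $1/(n+1)$, \emph{refresh} by drawing $X_{i+1}$ from $\mb P_X$. Otherwise draw it from $\mb P_X$ conditioned on whichever of $D$ and $D^c$ contains $X_i$. Draw the labels independently from $\eta^\sigma$. This is a stationary Markov chain whose mixing coefficient at lag $l$ is at most $(1-1/(n+1))^l$.

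With probability $\gtrsim1$, we have $X_1\in D$ and no refresh up to time $n+1$. Given this event, the examples are iid with marginal $\mb P_X(\cdot\mid D)$. If $\sigma,\sigma'$ differ only at $\nu$, the Kullback--Leibler divergence between the two training samples is then $\mathrm{KL}\lesssim n(\omega/N)mt^2\lesssim1$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ \cite[Ch.~2]{tsy09}. Averaged over $\sigma$, each point of each $E_\nu$ is therefore misclassified with probability $\gtrsim1$, at a loss $\gtrsim t$. This is Assouad's argument, and it proves \eqref{eq:assouad}.

\paragraph{The support.}
In part (b), set $a=\alpha$ and $p=1/\alpha\in(1,\beta)$. In both parts, $0\le d-ap\le d-1$. Define families $F_i$ of closed dyadic cubes of side $2^{-i}$, starting from $F_0=\{[0,1]^{d-1}\}$. To form $F_{i+1}$, keep all children of each cube of $F_i$ if $|F_i|<2^{(i+1)(d-ap)}$, and one child of each otherwise. By induction, $|F_i|\asymp2^{i(d-ap)}$.

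Let $w=2^{-q}$ be small, let $t=(3w/2)^p$, and choose a dyadic $h\asymp t^{1/\beta}$. The \emph{upper cubes} are $[2^{-i},2^{1-i}]\times Q$ with $Q\in F_i$ and $1\le i<q$. The \emph{bottom cubes} are $[0,w]\times Q$ with $Q\in F_q$. If $w>h$, let the $E_\nu$ be the dyadic cubes of side $h$ from one parity class that lie inside bottom cubes. If $w\le h$, the bottom cubes are evenly distributed among $\asymp h^{ap-d}$ dyadic cubes of side $h$. Keep the most frequent parity class of these, and let $E_\nu$ be the union of the bottom cubes in its $\nu$th member. In both cases the $E_\nu$ have equal volumes, their total volume is $\asymp w^{ap}\asymp t^a$, and
\[
N\asymp h^{a\min(p,\beta)-d}.
\]

Let $\mb P_X$ be uniform on the union $A$ of the upper cubes and the $E_\nu$. Its density lies in $[1,2^d]$. We check regularity at a point of $A$ in an upper or bottom cube of side $s$. At radii $r\lesssim s$ it holds because $A$ contains either that whole cube or a full parity class of its subcubes. At larger radii, the ball contains an upper cube of side $\asymp r$, which comes from an ancestor in the families $F_i$. Let $O$ be the union of the upper cubes with $i=1$.

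\paragraph{Parts (a) and (b).}
Let $\chi$ be a fixed smooth, compactly supported function equal to $1$ on $[0,1]^d$. We use the scores
\begin{align*}
\text{(a)}\quad&u_1=-u_2=\varepsilon\big(\chi(x)\,x_1^p+\Delta_\sigma(x)\big),\\
\text{(b)}\quad&u_1=-u_2=\varepsilon\Delta_\sigma(x),\qquad u_3=\varepsilon\chi(x)(x_1-w).
\end{align*}
Here $x_1^p$ means $|x_1|^p$ if $p$ is not an integer. The scores are $\beta$-H\"older; in (a) this is where we need $p$ to be an integer or at least $\beta$.

On $E_\nu$ we have $\Delta_\sigma=\sigma_\nu t$, $x_1^p\le(2/3)^pt$ and $x_1\le w$. So $G\gtrsim t$ there, and $\sigma_\nu$ determines the Bayes class. On the upper cubes we have $x_1\ge2w$. In (a) this gives $t\le(3/4)^px_1^p$. In (b) it gives $x_1-w-t\ge x_1/4$ for small $w$, since $p>1$. In both cases $G\gtrsim x_1^p\ge t$ on the upper cubes. Hence $\mb P_X(G\le y)=0$ for $y<ct$, while for $ct\le y\le1$,
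\[
\mb P_X(G\le y)\le\mb P_X(x_1\le Cy^{1/p})\lesssim y^a\le y^\alpha.
\]
Thus \eqref{eq:margin} holds. Choose $q$ so that $nt^{2+a}\asymp N$. Then \eqref{eq:assouad} gives the lower bound $t^{1+a}\asymp n^{-\rho(a,\,a\min(p,\beta))}$.

\paragraph{Part (c).}
Let $\mb P_X$ be uniform on two fixed separated cubes $D$ and $D'$. Let $u_1=-u_2$ be smooth, equal to $\varepsilon$ on $D$ and to $\sigma\varepsilon$ on $D'$, where $\sigma=\pm1$. Run the same chain. With probability $\gtrsim1/n$, the first $n$ observations lie in $D$ and the next one lies in $D'$. On this event the data carry no information about $\sigma$, and the average loss is $\gtrsim1$.

\paragraph{Drift.}
The identity \eqref{eq:window} holds for any sequence of classifiers, so $\overline{\mc R}_n(m)\ge\mc R_n(m)$. For the other term, note that the proof of Theorem~\ref{thm:main} lists, for every $\alpha\le d/\beta_1$, an admissible pair $(a,p)$ with $a=\alpha$. Use construction (a) for this pair, with $t\asymp n^{-\gamma}$, $t\le C_2n^{-\gamma}$, and iid observations. For $i\le n$, let $\eta^i$ be the concept with $\Delta_\sigma$ removed, and for $i>n$ let $\eta^i=\eta^\sigma$. The drift condition holds, and the first $n$ examples do not depend on $\sigma$. Averaged over $\sigma$, the loss at each step is $\gtrsim t^{1+\alpha}$.

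\subsection{Proof of Theorem \ref{thm:classes}}\label{sec:classes}

\paragraph{Part (a).}
We use histograms at all depths. Let $t_q=\Lambda2^{-q\beta_1}$, where the constant $\Lambda\ge1$ is such that each $\eta_j$ varies by at most $t_q$ on a cube of depth $q$. To classify $x$, start with all classes. For $q=0,1,\dots$, let $\wh p$ be the vector of past class frequencies in the cube of depth $q$ containing $x$, or $0$ if that cube is empty. Discard the remaining classes whose frequency is more than $4t_q$ below the largest remaining one. Predict the first class that is never discarded.

Call a visit to a cube of depth $q$ \emph{bad} if $\|\wh p-\eta(x)\|_\infty>2t_q$. This cannot happen for $q=0$. If no visit at depth at most $q$ is bad, then the Bayes class survives these depths, and every survivor has loss at most $8t_q$. So if the loss $\xi$ is positive and $q$ is the first bad depth, then $G(x)\le\xi\le16t_q$.

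Fix a cube of depth $q$. Let $M_l$ be the sum of the vectors $(\mb 1_{\{Y_i=j\}}-\eta_j(X_i))_{j\le m}$ over its first $l$ visits, with visits that never occur contributing $0$. By \eqref{eq:label}, this is a martingale whose increments have Euclidean norm at most $\sqrt2$. For such a martingale in any dimension, Pinelis's inequality \cite[Thm.~3.5]{pinelis} gives $\mb P(\|M_l\|\ge y)\le2e^{-y^2/(4l)}$. For $l\ge1$, visit $l+1$ is bad only if $\|M_l\|>lt_q$. The expected number of bad visits to the cube is therefore $O(t_q^{-2})$.

As in the first bound of Lemma~\ref{lem:cover}, only $O(t_q^{\alpha-d/\beta_1})$ cubes of depth $q$ meet $\{x\in A:G(x)\le16t_q\}$. If $\alpha\beta_1>d$, there are none for large $q$, and the expected total loss is $O(1)$. Otherwise, for any $q_0$, the expected loss in $n$ steps is
\[
\lesssim\sum_{q\le q_0}t_q^{\alpha-1-d/\beta_1}+nt_{q_0}^{1+\alpha}.
\]
Take $t_{q_0}\asymp n^{-\beta_1/(2\beta_1+d)}$ and use \eqref{eq:window}. This gives the exponent $\beta_1(1+\alpha)/(2\beta_1+d)$, which equals $\rho^*$ when $\beta\le1$ or $\alpha=d$.

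\paragraph{Part (b).}
Here $\rho^*=\rho(\alpha,1)$. The idea is that one extra class can split every thin layer in two. Fix integers $K\ge1$ and $s\ge2$, and let $m=3+K(s-1)$. We will choose lengths $w_0=1$ and $w_i\le w_{i-1}/(16m)$ for $1\le i\le s$.

Stage $1$ consists of the intervals $[0,w_1]$ and $[1-w_1,1]$, with one open \emph{hole} between them. For $1\le i<s$, replace each interval $I$ of stage $i$ by $K+1$ equally spaced subintervals of length $w_{i+1}$, with one at each end of $I$. This leaves $K$ holes $(a_{I,l},b_{I,l})$ in $I$. Distinct intervals of stage $i$ are at distance at least $w_{i-1}/(2m)$, and stage $s$ has $N_0=2(K+1)^{s-1}$ intervals.

Fix a smooth $\chi_0:\bb R\to[0,1]$ equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $[-1/4,1/4]$. Let $y_I$ be the midpoint of $I$, and put $\varepsilon_i=(\varepsilon/m)(w_{i-1}/m)^\beta$. Class $3$ has the score $\varepsilon(\sin^2\pi x_1-\sin^2\pi w_1)$. For each $1\le i<s$ and $1\le l\le K$, one further class has the score
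\[
\varepsilon_i\sum_{I\text{ of stage }i}(x_1-a_{I,l})(b_{I,l}-x_1)\,\chi_0\Big(\frac{m(x_1-y_I)}{w_{i-1}}\Big).
\]
The summands have disjoint supports, so this function and its H\"older constant are $O(\varepsilon/m)$. None of these $m-2$ scores is positive on an interval of stage $s$. On each hole exactly one is positive; call its value $\Psi$.

On a hole cut from an interval of stage $i$, $\Psi$ is at least $\varepsilon_i$ times the squared distance to the ends of the hole. On the first hole the same holds with a constant in place of $\varepsilon_i$. Since $\alpha<1/2$, for $y\le1$ the part of the holes where $\Psi\le y$ has length
\[
\lesssim y^{1/2}+\sum_{i=1}^{s-1}(2m)^i\min\big(w_i,\sqrt{y/\varepsilon_i}\big)
\le y^\alpha\Big(1+\sum_{i=1}^{s-1}(2m)^iw_i^{1-2\alpha}\varepsilon_i^{-\alpha}\Big).
\]
For $i=1,\dots,s-1$ in turn, let $w_i$ be the largest number with $w_i\le w_{i-1}/(16m)$ and $(4m)^iw_i^{1-2\alpha}\le\varepsilon_i^\alpha$. The length above is then $O(y^\alpha)$, uniformly in $m$.

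Finally, let $w_s=t^\alpha/N_0$ and choose a dyadic $h\asymp t^{1/\beta}$. Shorten every hole by $w_s$ at both ends. Because $1/\beta<\alpha<1/2$, there is $t_0=t_0(K,s)\in(0,1/m]$ such that for $t\le t_0$,
\[
w_s\le h\le w_{s-1}/(16m),\qquad\text{and }\Psi\ge2t\text{ on the shortened holes.}
\]
For $s=3$, the numbers $w_1,w_2,\varepsilon_1,\varepsilon_2$ and $1/N_0$ are at least $m^{-C}$, so we may take $t_0\ge m^{-C}$ with a larger $C$.

Let the $E_\nu$ be the sets $I\times Q$, where $I$ has stage $s$ and $Q$ runs over one parity class of dyadic cubes of side $h$ in $[0,1]^{d-1}$. They lie in cubes of side $h$ whose doubles have disjoint interiors, and $N\asymp N_0h^{1-d}$. Give classes $1$ and $2$ the scores $\pm\varepsilon\Delta_\sigma$. Let $\mb P_X$ be uniform on the union of the $E_\nu$ and the closed shortened holes times $[0,1]^{d-1}$.

This support has volume at least $1/2$, and it is regular uniformly in $m$. Indeed, each $E_\nu$ is a union of cubes of side $w_s$, and the shortened holes have length at least $6w_s$ and are separated by intervals of length at most $3w_s$. We have $G\ge\Psi/2$ over the shortened holes and $G\ge\varepsilon t$ on the $E_\nu$, whose total mass is $\omega\asymp t^\alpha$. So \eqref{eq:margin} also holds uniformly in $m$.

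Apply \eqref{eq:assouad} with $O=\{1/4\le x_1\le3/4\}$ and $t^{2+\alpha+(d-1)/\beta}=N_0/(mn)$. Whenever this $t$ is at most $t_0$, we obtain
\[
\mc R_n(m)\gtrsim t^{1+\alpha}=\big(N_0/(mn)\big)^{\rho^*}.
\]
For $K=1$ we have $N_0=2^{m-2}$, which proves the first claim for $m\ge4$. For $s=3$ we have $N_0\asymp m^2$, and $t\le t_0$ holds if $m\le n^\delta$ with $\delta$ small. This proves the second claim for odd $m\ge5$. The remaining values of $m$ follow from Lemma~\ref{lem:lower}(b) and monotonicity in $m$.

\end{document}
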